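# Empirical likelihood for a mean under bounded kurtosis: a short proof of asymptotic normality for $p=o(n^{1/2})$

Claude

*Autonomous unpublished manuscript*

## Summary

We give a short, self-contained proof that the empirical likelihood ratio statistic for the mean of $n$ independent and identically distributed $p$-vectors is asymptotically normal. We assume that the covariance matrix is nonsingular, that linear combinations of the components have uniformly bounded kurtosis, and that $p\to\infty$ with $p=o(n^{1/2})$. The result contains both normality theorems of Chen et al. (2009). The statistic is enclosed between two explicit functions of one least-squares fit, so the proof needs no analysis of the Lagrange multiplier.

*Some key words:* Asymptotic normality; Empirical likelihood; Growing dimension; Least squares; Lindeberg replacement.

## 1. Introduction

Empirical likelihood (Owen, 1988, 1990) provides likelihood ratio tests without a parametric model. In fixed dimension its chi-squared limit is usually proved by bounding an implicitly defined Lagrange multiplier and then expanding in it. This becomes laborious when the dimension grows with the sample size.

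Consider independent observations $X_1,\ldots,X_n$ from a distribution on $R^p$ with mean $\mu$ and nonsingular covariance matrix $\Sigma$. Both $p$ and the distribution may depend on $n$. Put

$$
L_n(\mu)=\sup\Big\{\prod_{i=1}^n\pi_i:\ \pi_i\ge0,\ \sum_{i=1}^n\pi_i=1,\ \sum_{i=1}^n\pi_iX_i=\mu\Big\} \tag{1}
$$

and $w_n(\mu)=-2\log\{n^nL_n(\mu)\}$, with $w_n(\mu)=\infty$ if no positive weights are feasible. The property at issue is that, in distribution as $n,p\to\infty$,

$$
(2p)^{-1/2}\{w_n(\mu)-p\}\to N(0,1). \tag{2}
$$

Hjort et al. (2009) obtained (2) for $p=o(n^{1/3})$ when the components are uniformly bounded and the eigenvalues of $\Sigma$ stay away from zero and infinity; Peng & Schick (2018) filled a gap in that argument. Chen et al. (2009) studied a linear model whose innovations have $4k$ moments. For bounded eigenvalues, their Theorem 2 allows $p=o(n^{1/4})$ when $k=1$, and their Theorem 3 allows $p=o(n^{1/2-1/(8k)})$ when $k\ge3$.

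Later work dropped the linear model. Peng & Schick (2013) reached $p=o(n^{1/4})$ with fourth moments, and Liu et al. (2013) obtained rates approaching $n^{1/2}$ as the number of moments increases. Shen & Xu (2026) allow $p=o\{(n/\log n)^{2/3}\}$, but they require sub-Gaussian data and so do not cover the theorems of Chen et al. (2009).

We write $Y_i=\Sigma^{-1/2}(X_i-\mu)$, let $\|\cdot\|$ be the Euclidean norm, and make two assumptions.

*Assumption* 1. There is a constant $K\ge3$, not depending on $n$, such that $E\{(u^{\mathrm T}Y_1)^4\}\le K\|u\|^4$ for all $u\in R^p$.

*Assumption* 2. The ratio $\epsilon_n=p/n^{1/2}$ tends to zero.

Our main result is that these imply (2) whenever $p\to\infty$. Each of Theorems 2 and 3 of Chen et al. (2009) has hypotheses that imply both assumptions, so one argument proves the two theorems. It also raises the rate under fourth moments in their model from $o(n^{1/4})$ to $o(n^{1/2})$. The argument consists of a deterministic two-sided bound, a moment calculation and a Lindeberg replacement, all given in full in the Appendix.

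## 2. Preliminaries

Following Bai & Saranadasa (1996), Chen et al. (2009) take $X_i=\Gamma Z_i+\mu$, where $\Gamma$ is $p\times m$, $\Gamma\Gamma^{\mathrm T}=\Sigma$, and

$$
\begin{gathered}
E(Z_i)=0,\qquad \mathrm{var}(Z_i)=I_m,\qquad E(Z_{il}^{4k})=m_{4k}<\infty,\\
E(Z_{il_1}^{\alpha_1}\cdots Z_{il_q}^{\alpha_q})=E(Z_{il_1}^{\alpha_1})\cdots E(Z_{il_q}^{\alpha_q})
\end{gathered} \tag{3}
$$

for distinct $l_1,\ldots,l_q$ and $\alpha_1+\cdots+\alpha_q\le4k$. The integer $k\ge1$ and the number $m_{4k}$ are fixed. They also require the eigenvalues $\gamma_1\le\cdots\le\gamma_p$ of $\Sigma$ to satisfy $\gamma_1\ge C_1$ for a constant $C_1>0$.

Model (3) implies Assumption 1. Indeed, $v=\Gamma^{\mathrm T}\Sigma^{-1/2}u$ satisfies $\|v\|=\|u\|$ and $u^{\mathrm T}Y_1=v^{\mathrm T}Z_1$, so

$$
E\{(u^{\mathrm T}Y_1)^4\}=\sum_lv_l^4E(Z_{1l}^4)+3\sum_{l\ne l'}v_l^2v_{l'}^2\le\max(3,m_{4k}^{1/k})\|u\|^4. \tag{4}
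$$

This is our only use of the model.

Let $P$ be the orthogonal projection of $R^n$ onto the subspace

$$
\mathcal L=\{(u^{\mathrm T}Y_1,\ldots,u^{\mathrm T}Y_n)^{\mathrm T}:u\in R^p\}.
$$

A probability vector $\pi$ is feasible in (1) exactly when it is orthogonal to $\mathcal L$. With $1_n=(1,\ldots,1)^{\mathrm T}$, define

$$
t=P1_n,\qquad Q_n=\sum_{i=1}^nt_i^2=\sum_{i=1}^nt_i. \tag{5}
$$

The two sums agree because $1_n-t$ is orthogonal to $t$. The vector $t$ contains the fitted values from regressing a column of ones on the $Y_i$, a regression familiar from the computation of score tests.

Finally, let $\bar Y=n^{-1}\sum_iY_i$, $T_n=n\|\bar Y\|^2$ and $V_n=n^{-1}\sum_iY_iY_i^{\mathrm T}$. If $V_n$ is nonsingular, then $t_i=Y_i^{\mathrm T}V_n^{-1}\bar Y$. We compare $t$ with the vector $s\in\mathcal L$ whose entries are $s_i=Y_i^{\mathrm T}\bar Y$; these entries sum to $T_n$.

## 3. Effects of growing dimension

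The starting point is Lemma 1 of the Appendix: whenever $\max_i|t_i|\le1/2$,

$$
2\sum_{i=1}^n\log(1+t_i)\ \le\ w_n(\mu)\ \le\ -2\sum_{i=1}^n\{\log(1-t_i)+t_i\}. \tag{6}
$$

By (5), both bounds equal $Q_n$ up to cubic terms. Lemma 2 shows that $\sum_it_i^4$ and $\|t-s\|^2$ are $O_p(p^2/n)$. The first estimate makes (6) applicable and controls the cubic terms. The second allows $Q_n$ to be replaced by $T_n$.

These facts also bound the Lagrange multiplier. We record the bound because it recovers Theorem 1 of Chen et al. (2009). It is not used in proving (2).

**Theorem 1.** *Under Assumptions* 1 *and* 2, *with probability tending to one the maximizing weights in* (1) *are $\pi_i=n^{-1}\{1+\lambda^{\mathrm T}(X_i-\mu)\}^{-1}$ for a unique $\lambda\in R^p$. Moreover, $\lambda^{\mathrm T}\Sigma\lambda=O_p(p/n)$.*

The main result is the following.

**Theorem 2.** *Under Assumptions* 1 *and* 2,

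$$
w_n(\mu)=T_n+O_p(p^{1/2}\epsilon_n). \tag{7}
$$

*If in addition $p\to\infty$, then* (2) *holds.*

The size of the eigenvalues of $\Sigma$ plays no role, as one would expect from the invariance of (1) under nonsingular linear maps. Parts (i)–(iii) of the next statement are Theorems 1–3 of Chen et al. (2009), except that their further condition $\{\mathrm{tr}(\Sigma)\}^{4k-1}\gamma_p=O(n^{2k-1})$ has been removed from (i) and (iii).

**Corollary 1.** *Assume model* (3) *and $\gamma_1\ge C_1>0$.*

(i) *If $\gamma_p^2p^2=o(n)$, then $\|\lambda\|=O_p[\{\mathrm{tr}(\Sigma)/n\}^{1/2}]$.*

(ii) *If $k=1$, $p\to\infty$ and $\mathrm{tr}^5(\Sigma)\gamma_p^5=o(np)$, then* (2) *holds.*

(iii) *If $k\ge3$, $p\to\infty$ and $p^2\gamma_p^5=o\{n^{(4k-1)/(4k)}\}$, then* (2) *holds.*

Theorem 2 also covers the simulation of Chen et al. (2009) with Pareto innovations of index $4.5$ and $p$ proportional to $n^{0.4}$, a design outside both (ii) and (iii).

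## 4. Relation to earlier proofs

Chen et al. (2009) bound $\max_i\|X_i-\mu\|$, deduce a bound on $\lambda$, and then expand the multiplier equation, the likelihood and the inverse sample covariance matrix. They finish with the martingale central limit theorem, and the proof of their Theorem 3 is in a separate technical report.

Peng & Schick (2013, Lemma 5.2) turn the multiplier argument into deterministic inequalities, which are the closest counterpart of our Lemma 1. They need a convex hull argument and a bound on $\|\bar Y\|\max_i\|Y_i\|$, and their error terms involve third and fourth sample moments maximized over all directions. Shen & Xu (2026) prove feasibility, localize the multiplier and make a third-order expansion, using operator-norm concentration.

Our proof of Theorem 2 needs none of these steps. Feasibility follows from exhibiting weights, and the only expansion in the likelihood calculation is that of $\log(1+x)$. Fourth powers are estimated for a single explicit vector. For the spectrum of $V_n$, a lower bound of $1/2$ suffices.

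Several ingredients are known. The weights behind the upper bound in (6) are those of least-squares empirical likelihood (Owen, 1991; Brown & Chen, 1998), and the lower bound is weak duality for (1). In fixed dimension, Namkoong (2026) also uses least-squares weights as a feasible point, and observes that only this explicit perturbation has to be small. Shen & Xu (2026) work with the quantities $t_i$, and use leave-one-out and Hoeffding decompositions, of which Lemma 2 contains elementary instances.

Lemma 3 is a known type of result (Portnoy, 1988; Bai & Saranadasa, 1996; Peng & Schick, 2018). We prove it by the method of Lindeberg (1922); Gaussian comparison for such quadratic forms appears in Xu et al. (2014) and Pouzo (2015). Our contribution is to combine the two bounds in (6) with the estimates of Lemma 2, which need only fourth moments.

Assumption 1 concerns every direction, so Theorem 2 does not contain the results of Hjort et al. (2009) or Peng & Schick (2013), whose moment conditions do not imply it. We make no claim that $p=o(n^{1/2})$ is necessary.

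## Appendix

### *Technical details*

We use one elementary moment bound. Let $\xi_1,\ldots,\xi_r$ be independent $p$-vectors with mean zero and covariance matrix $I_p$, each satisfying the inequality in Assumption 1. Each coordinate of their sum has fourth moment at most $rK+3r(r-1)\le Kr^2$. Since $\|x\|^4\le p\sum_lx_l^4$ for $x\in R^p$,

$$
E(\|\xi_1+\cdots+\xi_r\|^4)\le Kr^2p^2. \tag{A1}
$$

**Lemma 1.** *For any sample with $\max_i|t_i|\le1/2$, the bounds* (6) *hold and $|w_n(\mu)-Q_n|\le2\sum_i|t_i|^3$.*

*Proof.* Every feasible $\pi$ is orthogonal to $t$, so the nonnegative numbers $n\pi_i(1+t_i)$ have average one. By the arithmetic-geometric mean inequality their product is at most one. This gives the lower bound in (6).

The vector $1_n-t$ is orthogonal to $\mathcal L$, and its entries are positive with sum $n-Q_n$. Hence the weights $(1-t_i)/(n-Q_n)$ are feasible, and

$$
n^nL_n(\mu)\ge(1-Q_n/n)^{-n}\prod_i(1-t_i)\ge e^{Q_n}\prod_i(1-t_i).
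$$

As $Q_n=\sum_it_i$, this gives the upper bound.

Finally, $|\log(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le1/2$. The two bounds in (6) are therefore within $2\sum_i|t_i|^3$ of $\sum_i(2t_i-t_i^2)$ and $\sum_it_i^2$, respectively. Both sums equal $Q_n$. □

Let $\mathcal E_n$ be the event that $\max_i|t_i|\le1/2$ and all eigenvalues of $V_n$ are at least $1/2$.

**Lemma 2.** *Under Assumptions* 1 *and* 2, $\mathrm{pr}(\mathcal E_n)\to1$ *and*

$$
Q_n=O_p(p),\qquad\|t-s\|=O_p(\epsilon_n),\qquad\sum_it_i^4=O_p(\epsilon_n^2).
$$

*Proof.* The matrices $A_i=Y_iY_i^{\mathrm T}-I_p$ are independent with mean zero, and $E\{\mathrm{tr}(A_i^2)\}=E(\|Y_i\|^4)-p\le Kp^2$ by (A1). Hence $E[\mathrm{tr}\{(V_n-I_p)^2\}]\le K\epsilon_n^2\to0$. With probability tending to one, all eigenvalues of $V_n$ are thus at least $1/2$, and then for every $x\in R^n$,

$$
\|Px\|^2=\frac1n\Big(\sum_ix_iY_i\Big)^{\mathrm T}V_n^{-1}\Big(\sum_ix_iY_i\Big)\le\frac2n\Big\|\sum_ix_iY_i\Big\|^2. \tag{A2}
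$$

Taking $x=1_n$ gives $Q_n\le2T_n$. Since $E(T_n)=p$, we have $Q_n=O_p(p)$.

Write $s=a+d$, where $a_i=n^{-1}Y_i^{\mathrm T}\sum_{j\ne i}Y_j$ and $d_i=n^{-1}\|Y_i\|^2$. Assumption 1, applied to $Y_i$ given the other observations, and (A1) yield

$$
E\Big(\sum_ia_i^4\Big)\le K^2\epsilon_n^2,\qquad E(\|d\|^2)\le K\epsilon_n^2. \tag{A3}
$$

From the definition of $a$,

$$
\sum_i(a_i-1)Y_i=\frac1n\sum_{i\ne j}A_iY_j-\bar Y. \tag{A4}
$$

For $i\ne j$ we have $E(\|A_iY_j\|^2)=E\{\mathrm{tr}(A_i^2)\}\le Kp^2$. Two summands $A_iY_j$ and $A_{i'}Y_{j'}$ have expected inner product zero unless $\{i,j\}=\{i',j'\}$, because otherwise some index occurs in only one factor, and that factor has mean zero. The first term on the right of (A4) therefore has expected squared norm at most $2Kp^2$. Also $E(\|\bar Y\|^2)=p/n$.

The vector (A4) thus has norm $O_p(p)$, and (A2) gives $\|P(1_n-a)\|=O_p(\epsilon_n)$. Since $Ps=s$,

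$$
\|t-s\|=\|P(1_n-a-d)\|\le\|P(1_n-a)\|+\|d\|=O_p(\epsilon_n).
$$

Consequently $\|t-a\|\le\|t-s\|+\|d\|=O_p(\epsilon_n)$, and by (A3),

$$
\sum_it_i^4\le8\sum_ia_i^4+8\|t-a\|^4=O_p(\epsilon_n^2).
$$

In particular $\max_i|t_i|=o_p(1)$, so $\mathrm{pr}(\mathcal E_n)\to1$. □

*Proof of Theorem* 1. On $\mathcal E_n$, Lemma 1 gives $L_n(\mu)>0$. The maximizer $\pi$ therefore has positive entries, and it is unique by strict concavity of $\sum_i\log\pi_i$. Lagrange's rule gives $(n\pi_i)^{-1}=\alpha+W_i$ with $W_i=\lambda^{\mathrm T}(X_i-\mu)$. Multiplying by $\pi_i$ and summing shows that $\alpha=1$. The vector $\lambda$ is unique because $V_n$ is nonsingular.

The numbers $r_i=n\pi_i(1+t_i)$ sum to $n$. By (5) and the upper bound in (6),

$$
\sum_i(r_i-1-\log r_i)=\tfrac12w_n(\mu)-\sum_i\log(1+t_i)\le-\sum_i\{\log(1-t_i^2)+t_i^2\}\le\sum_it_i^4=o_p(1).
$$

The terms on the left are nonnegative, so with probability tending to one all $r_i$ lie in $[1/2,2]$. On that interval, $(1/r-1)^2\le32(r-1-\log r)$. Since $W_i-t_i=(1+t_i)(1/r_i-1)$, it follows that $\|W-t\|=o_p(1)$. Hence, on $\mathcal E_n$,

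$$
\tfrac n2\lambda^{\mathrm T}\Sigma\lambda\le n\lambda^{\mathrm T}\Sigma^{1/2}V_n\Sigma^{1/2}\lambda=\|W\|^2\le2Q_n+o_p(1)=O_p(p).\qquad\square
$$

One more lemma is required for Theorem 2.

**Lemma 3.** *If Assumption* 1 *holds, $p\to\infty$ and $p=o(n)$, then $(2p)^{-1/2}(T_n-p)\to N(0,1)$ in distribution.*

*Proof.* Put $H(y_1,\ldots,y_n)=n^{-1}(2p)^{-1/2}\sum_{i\ne j}y_i^{\mathrm T}y_j$. The difference

$$
(2p)^{-1/2}(T_n-p)-H(Y_1,\ldots,Y_n)=n^{-1}(2p)^{-1/2}\sum_i(\|Y_i\|^2-p)
$$

has second moment at most $Kp/(2n)\to0$. Let $G_1,\ldots,G_n$ be independent $N(0,I_p)$ vectors, independent of the data. They satisfy Assumption 1, and for them $T_n$ is exactly $\chi_p^2$. Hence $H(G_1,\ldots,G_n)\to N(0,1)$ in distribution.

Now replace the $Y_i$ by the $G_i$ one at a time. At step $i$ the value of $H$ changes from $h+b^{\mathrm T}Y_i$ to $h+b^{\mathrm T}G_i$, where $(h,b)$ is independent of $(Y_i,G_i)$ and

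$$
b=2n^{-1}(2p)^{-1/2}\Big(\sum_{j<i}G_j+\sum_{j>i}Y_j\Big).
$$

By (A1), $E(\|b\|^4)\le4K/n^2$, so $b^{\mathrm T}Y_i$ and $b^{\mathrm T}G_i$ have fourth moments at most $4K^2/n^2$. Given $(h,b)$, they have the same mean and variance. For $f(x)=\cos(\tau x)$ or $\sin(\tau x)$ with $\tau$ fixed, Taylor's formula at $h$ therefore gives

$$
|E\{f(h+b^{\mathrm T}Y_i)-f(h+b^{\mathrm T}G_i)\}|\le\tfrac13|\tau|^3(4K^2/n^2)^{3/4}.
$$

The $n$ steps change the characteristic function of $H$ at $\tau$ by $O(n^{-1/2})$. Thus $H(Y_1,\ldots,Y_n)\to N(0,1)$ in distribution as well. □

*Proof of Theorem* 2. Since $t-s\in\mathcal L$, we have $Q_n-T_n=1_n^{\mathrm T}(t-s)=t^{\mathrm T}(t-s)$. On $\mathcal E_n$, Lemma 1 and the Cauchy–Schwarz inequality give

$$
|w_n(\mu)-T_n|\le2\sum_i|t_i|^3+|t^{\mathrm T}(t-s)|\le Q_n^{1/2}\Big\{2\Big(\sum_it_i^4\Big)^{1/2}+\|t-s\|\Big\}.
$$

By Lemma 2, $\mathrm{pr}(\mathcal E_n)\to1$ and the right side is $O_p(p^{1/2}\epsilon_n)$, which proves (7). As $\epsilon_n\to0$, Lemma 3 gives (2) when $p\to\infty$. □

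*Proof of Corollary* 1. Assumption 1 holds by (4). Since $\gamma_p\ge C_1$ and $\mathrm{tr}(\Sigma)\ge C_1p$, the conditions in (i), (ii) and (iii) imply $p^2=o(n)$, $p^4=o(n)$ and $p^2=o(n^{1-1/(4k)})$, respectively. Assumption 2 therefore holds in each case. Theorem 2 gives (ii) and (iii). Theorem 1 gives (i), because $\|\lambda\|^2\le\lambda^{\mathrm T}\Sigma\lambda/C_1$ and $p\le\mathrm{tr}(\Sigma)/C_1$. □
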